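# Convex Decoding With Prior Information: A Source Coding Theorem and Its Second-Order Terms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many noiseless Gaussian measurements the best convex decoder needs when the support of the data is drawn from a known prior and the non-zero values are worst-case. The decoder may minimize any finite convex function chosen independently of the measurement matrix. For every prior, with entropy $H$ nats and mean support size $\overline K$, the smallest average number of measurements $M^*$ lies between $2H-3\overline K\log(2+H/\overline K)$ and $2H+\overline K\log(2+H/\overline K)$, up to $O(\overline K+\sqrt H+1)$. Neither of the constants $-3$ and $1$ can be improved. The bounds come from a support-by-support correspondence between convex decoders and source codes, which includes a dimension-free Kraft inequality. For priors with independent entries, optimally weighted Basis Pursuit is within $O(\sqrt{M^*}+1)$ measurements of the best convex decoder at every sparsity level. The norm constructed for general priors is not claimed to be efficiently computable.**

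***Index Terms*—Basis pursuit, compressed sensing, convex regularization, Kraft inequality, prior information, source coding, statistical dimension.**

## I. Introduction

A sparse vector $\mathbf x\in\mathbb R^N$ can often be reconstructed from $M\ll N$ measurements $\mathbf y=\mathbf A\mathbf x$ by solving

$$\min_{\mathbf u:\,\mathbf A\mathbf u=\mathbf y} f(\mathbf u)\tag{1}$$

for a convex function $f$. When some supports are more likely than others, $f$ can be adapted to the prior. Scarlett, Evans and Dey [1] studied the model in which entry $i$ is non-zero with probability $p_i$, independently of the others. They bounded the number of measurements needed for noisy support recovery in terms of the entropy of the support. They also proposed Log-Weighted Basis Pursuit (LW-BP), in which $f(\mathbf u)=\sum_i(-\log p_i)|u_i|$.

Their simulations contain an observation that their bounds do not explain. The performance curves of LW-BP for four priors nearly coincide when $M$ is divided by an affine function of the entropy, and they agree better at the *lower* noise level. Yet the entropy term in their converse vanishes with the noise. Indeed, without noise, exhaustive search recovers a fixed $K$-sparse vector from $K+1$ measurements whatever the prior.

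This suggests that the entropy enters through the convexity of the decoder. We therefore ask whether a convex decoder is in effect a source code for the support, with measurement counts as codeword lengths. We show that every convex decoder yields such a code, and that every code is realized by a convex decoder.

### A. Notation

Logarithms are natural, and $H_2$ is the binary entropy function. The letters $C$ and $c$ denote positive universal constants, and $C$ may change from line to line. We write $Z$ for a standard Gaussian variable, $\mathbf z$ for a standard Gaussian vector, and $\gamma$ for standard Gaussian measure in the relevant dimension. The restriction of $\mathbf v$ to an index set $I$ is $\mathbf v_I$, the Euclidean norm is $\|\cdot\|$, and $\circ$ is the entrywise product. We define

$$\Lambda(K,\ell)=K\log(2+\ell/K),\qquad \Delta(K,\ell)=K+\sqrt\ell+1,$$

with $\Lambda(0,\ell)=0$. Both functions are jointly concave.

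### B. Problem Statement

The matrix $\mathbf A\in\mathbb R^{M\times N}$ has independent $\mathrm N(0,1)$ entries. As in [1], $x_i=g_is_i$, where the *gain* $g_i\ne0$ is unknown and $s_i\in\{0,1\}$. The support $\mathcal I=\{i:s_i=1\}$ has a known distribution $P$, which need not be a product. Its entropy is $H$ and its mean size is $\overline K$.

A *convex decoder* is the program (1) for a convex $f:\mathbb R^N\to\mathbb R$ that may depend on $P$ but not on $\mathbf A$ or $\mathbf y$. It *recovers* $\mathbf x$ if $\mathbf x$ is the unique minimizer. Let $M_f(\mathbf x)$ be the least $M$ for which this has probability at least $1/2$. Since nothing is known about the gains, we set

$$M_f(I)=\max_{\mathrm{supp}(\mathbf x)=I}M_f(\mathbf x),\qquad M^*=\min_f E[M_f(\mathcal I)].\tag{2}$$

### C. Contributions and Previous Work

*1) Overview of Standard Techniques:* Let $\mathcal N_f(\mathbf x)$ be the normal cone at $\mathbf x$ of the set $\{f\le f(\mathbf x)\}$. It contains the subdifferential $\partial f(\mathbf x)$. The statistical dimension of the descent cone is

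$$\delta_f(\mathbf x)=E\,\mathrm{dist}^2(\mathbf z,\mathcal N_f(\mathbf x)),$$

and it locates the phase transition of (1) [2], [3].

*Lemma 1:* [3, Thms. 6.1 and 7.1] Let $\delta=\delta_f(\mathbf x)$, $u>0$ and $\eta=4\exp\big(-u^2/(8(\delta+u))\big)$. Recovery has probability at least $1-\eta$ if $M\ge\delta+u$, and at most $\eta$ if $M\le\delta-u$. In particular,

$$\Big|\sqrt{M_f(\mathbf x)}-\sqrt{\delta_f(\mathbf x)}\Big|\le C.\tag{3}$$

*2) Contributions:* In the setting of Section I-B, we prove the following.

- Every source code is realized by a norm at two measurements per nat, up to an explicit second-order term (Theorem 1).
- Every convex decoder is dominated, up to the width of its phase transition, by an idealized weighted Basis Pursuit whose weights may depend on earlier support entries (Theorem 2). This gives a Kraft inequality and a converse to Theorem 1.
- These results determine $M^*$ up to $O(\Lambda(\overline K,H)+\Delta(\overline K,H))$ for every prior, with the best possible coefficients of $\Lambda$ (Corollary 2 and Proposition 2).
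- For the independent priors of [1], we determine $\sqrt{M^*}$ up to a universal additive constant (Theorem 3).

*3) Previous Work on Limits of Convex Decoders:* Celentano and Montanari [4] prove lower bounds for convex penalties in the proportional regime, for coefficients with a known common distribution and under a width condition. Traonmilin, Gribonval and Vaiter [5] ask for the best convex regularizer for a given model. They prove that the $\ell_1$-norm is optimal for sparse vectors under criteria based on restricted isometry, and they suggest the statistical dimension as another criterion. Lower bounds for combinations of given norms appear in [6]. These works do not bound all convex decoders in terms of the entropy of a support prior.

*4) Previous Work on Exploiting Prior Information:* Weights for Basis Pursuit are optimized in [7]–[11]. The weights in Theorem 3 and their guarantee come from this literature. Our contribution there is the converse over all convex functions.

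For a family $\mathcal M$ of supports of size $K$, non-convex model-based methods use $O(K+\log|\mathcal M|)$ measurements [12]. Rao, Recht and Nowak [13] state a bound for the latent group norm that becomes about $(\sqrt{2\log|\mathcal M|}+\sqrt K)^2+K$ when one group is active. This is the closest earlier statement to Theorem 1. It is valid for disjoint groups, but it cannot hold for all gains under arbitrary overlap (see Section II-C).

Our proofs borrow lexicographic differentiation [14], the passage from a cone to a single scale used by Foygel and Mackey [15], and Vovk's aggregating algorithm [16]. The deletion procedure in Theorem 1 adapts the usual extraction of a subgraph of large minimum degree, and was suggested by Razborov's closure operation [17].

### D. Paper Organization

Section II states the main results, and Section III proves Theorems 1 and 2. Section IV treats weighted Basis Pursuit and the extremal priors. Section V concludes, and the Appendix proves three scalar facts.

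## II. Source Coding Results

### A. Causal Weight Rules

For $t\in[0,\infty]$, let $\varphi(t)=E(|Z|-t)_+^2$. This function decreases from $\varphi(0)=1$ to $\varphi(\infty)=0$.

*Definition 1:* (Causal Rule) A causal rule $w$ consists of an ordering of the indices and weights $w_i\in[0,\infty]$, where $w_i$ is a function of those $s_j$ for which $j$ precedes $i$. Its cost on a support $I$ is

$$J_w(I)=\sum_{i\in I}(1+w_i^2)+\sum_{i\notin I}\varphi(w_i).\tag{4}$$

For finite constant weights, (4) equals $E\,\mathrm{dist}^2(\mathbf z,\partial f(\mathbf x))$ with $f(\mathbf u)=\sum_iw_i|u_i|$ and $\mathrm{supp}(\mathbf x)=I$. A causal rule is thus a fictitious weighted Basis Pursuit that is shown the earlier support entries before it sets each weight.

*Proposition 1:*

(i) Every causal rule satisfies $\sum_Ie^{-J_w(I)}\le1$.

(ii) Every causal rule satisfies

$$\sum_Ie^{-J_w(I)/2}\left(\frac{c|I|}{J_w(I)}\right)^{3|I|/2}\le1,\tag{5}$$

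where the second factor is $1$ for $I=\emptyset$.

(iii) Let $w^\theta$ be countably many causal rules with a common ordering, and let $\pi_\theta$ be a probability distribution. There is a causal rule $w$ with $J_w(I)\le J_{w^\theta}(I)+2\log(1/\pi_\theta)$ for all $\theta$ and $I$.

*Proof:* The Appendix shows that

$$e^{-(1+t^2)}+e^{-\varphi(t)}\le1,\tag{6}$$

$$\Big(\frac{c}{1+t^2}\Big)^{3/2}e^{-(1+t^2)/2}+e^{-\varphi(t)/2}\le1,\tag{7}$$

and that $e^{-\varphi(t)/2}$ is a concave function of $e^{-t^2/2}$.

Summing over the $s_i$ from last to first and using (6) gives (i). The same summation with (7) gives (ii), because the arithmetic-geometric mean inequality yields $\prod_{i\in I}(1+w_i^2)\le(J_w(I)/|I|)^{|I|}$.

For (iii), we follow [16]. At index $i$, let $\rho_\theta$ be the distribution proportional to $\pi_\theta e^{-L_\theta/2}$, where $L_\theta$ is the cost that $w^\theta$ has incurred so far. If all these costs are infinite, choose $w_i$ arbitrarily. Otherwise define $w_i$ by

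$$e^{-w_i^2/2}=\sum_\theta\rho_\theta e^{-(w_i^\theta)^2/2}.$$

Concavity gives $e^{-\varphi(w_i)/2}\ge\sum_\theta\rho_\theta e^{-\varphi(w_i^\theta)/2}$. The product over $i$ telescopes to $e^{-J_w(I)/2}\ge\sum_\theta\pi_\theta e^{-J_{w^\theta}(I)/2}$. ∎

### B. Statement of Main Results

*Theorem 1:* (Sufficient Conditions) For every distribution $Q$ on supports there is a norm $f$, equal to a maximum of finitely many weighted $\ell_1$-norms, such that for all $I$ with $Q(I)>0$,

$$M_f(I)\le2\ell+\Lambda(K,\ell)+C\Delta(K,\ell),\tag{8}$$

where $K=|I|$ and $\ell=\log(1/Q(I))$.

*Proof:* See Section III-A. ∎

*Theorem 2:* (Necessary Conditions)

(i) For every convex $f:\mathbb R^N\to\mathbb R$ there is a causal rule $w$ such that for all $I$,

$$\sqrt{J_w(I)}\le\sqrt{M_f(I)}+C.\tag{9}$$

(ii) If $f$ is a norm, then for every prior there are deterministic gains $g_1,\dots,g_N$, not depending on the support, and a causal rule $w$ such that $\sqrt{E[J_w(\mathcal I)]}\le\sqrt{E[M_f(\mathbf x)]}+C$ for $x_i=g_is_i$.

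*Proof:* See Section III-B. ∎

*Corollary 1:* (Kraft Inequality) Every convex $f:\mathbb R^N\to\mathbb R$ satisfies

$$\sum_I\exp\Big(-\big(\sqrt{M_f(I)}+C\big)^2\Big)\le1.\tag{10}$$

Moreover, there is a distribution $Q$ such that for all $I$, with $K=|I|$ and $\ell=\log(1/Q(I))$,

$$M_f(I)\ge2\ell-3\Lambda(K,\ell)-C\Delta(K,\ell).\tag{11}$$

*Proof:* Inequality (10) follows from (9) and Proposition 1(i). For (11), take $Q$ proportional to the terms of (5). Writing $J=J_w(I)$, we have

$$2\ell\le J+3K\log\frac{J}{cK}.\tag{12}$$

If $J<2\ell$, the last term is at most $3\Lambda(K,\ell)+CK$. Hence $J'=\min\{J,2\ell\}$ always satisfies $J'\ge2\ell-3\Lambda(K,\ell)-CK$. By (9), $M_f(I)\ge J'-C\sqrt{J'}\ge J'-C\sqrt{2\ell}$. ∎

*Corollary 2:* (Average Number of Measurements) For every prior, with $\Lambda=\Lambda(\overline K,H)$ and $\Delta=\Delta(\overline K,H)$,

$$2H-3\Lambda-C\Delta\ \le\ M^*\ \le\ 2H+\Lambda+C\Delta,\tag{13}$$

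$$\sqrt{M^*}\ge\sqrt H-C.\tag{14}$$

For each norm $f$, both lower bounds also hold for $E[M_f(\mathbf x)]$ with suitable deterministic gains.

*Proof:* The upper bound follows from Theorem 1 with $Q=P$ and Jensen's inequality.

For the lower bounds, let $\overline J=E[J_w(\mathcal I)]$. By (9) and Minkowski's inequality, $\sqrt{\overline J}\le\sqrt{E[M_f(\mathcal I)]}+C$. Gibbs' inequality and Proposition 1(i) give $\overline J\ge H$, which proves (14). Gibbs' inequality applied to (5), followed by the log-sum inequality, gives (12) with $(H,\overline J,\overline K)$ in place of $(\ell,J,K)$. We conclude as in Corollary 1. For the last statement, use Theorem 2(ii) in place of (9). ∎

For a fixed $M$, let $p_e$ be the average under $P$ of the supremum, over gains, of the probability that recovery fails.

*Corollary 3:* (Fixed Number of Measurements) Consider a sequence of priors with $H\to\infty$, $\overline K=o(H)$, and $H^{-1}\log(1/P(\mathcal I))\to1$ in probability. Fix $\epsilon>0$. If $M\ge(2+\epsilon)H$, then $p_e\to0$ for a suitable sequence of norms. If $M\le(2-\epsilon)H$, then $p_e\to1$ for every sequence of convex decoders.

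*Proof:* Markov's inequality gives $|\mathcal I|/H\to0$ in probability. It also gives $\Pr\big(Q(\mathcal I)\ge e^{\sqrt H}P(\mathcal I)\big)\le e^{-\sqrt H}$ for every $Q$. Thus, with probability tending to one, the right side of (8) for $Q=P$ is $(2+o(1))H$, and the right side of (11) is at least $(2-o(1))H$. Now apply Lemma 1. ∎

### C. Discussion

*1) Discussion of Assumptions:*

- The converse is worst-case over the gains, and the gains that it constructs may have a large dynamic range. We make no claim for a prescribed gain distribution.
- The function $f$ is fixed before the measurements are seen. Greedy and iteratively reweighted methods are therefore outside the converse.
- The norm in Theorem 1 may involve exponentially many weight vectors or more.

*2) Discussion of Linear Regime:* Bounds (10) and (14) need no sparsity assumption. By (10), at most $\exp(M+O(\sqrt M+1))$ supports have $M_f(I)\le M$, however large $N$ is. One measurement per nat is therefore always necessary to leading order. Section IV-C shows that this constant cannot be raised to $1.012$.

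*3) Discussion of Sublinear Regime:* If $H\to\infty$ and $\overline K=o(H)$, then $M^*=(2+o(1))H$. At a given entropy, dependence among the support entries affects only the second-order term. Proposition 2 shows that it does affect that term.

*4) Connections With Model-Based CS:* For $Q$ uniform on a family $\mathcal M$ of supports of size $K$, Theorem 1 applies with $\ell=\log|\mathcal M|$. The latent group norm of [13] does not achieve this in general. Take all $K$-subsets as groups, with $K\ge2$. At a vector with support $I$ of size $K$, every subgradient equals $\mathbf x_I/\|\mathbf x\|$ on $I$. Its other entries are bounded in magnitude by $\min_{i\in I}|x_i|/\|\mathbf x\|$. As one gain tends to zero, the normal cone shrinks to a ray and $\delta_f(\mathbf x)\to N-1/2$. A related failure of this norm is noted in [5].

## III. Proofs of Source Coding Results

### A. Proof of Theorem 1

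The weight vectors will be rounded magnitudes of Gaussian vectors. For $u\ne0$, let $b(u)=\sqrt{\lceil u^2\rceil}$, and apply $b$ entrywise to vectors. Let $\mu$ be the law of $b(\mathbf z)$, a distribution on a countable set.

For a non-empty $I$ and $\boldsymbol\beta\in\{1,\sqrt2,\sqrt3,\dots\}^I$, let $V_{\boldsymbol\beta}=\{\mathbf u\in\mathbb R^I:b(\mathbf u)=\boldsymbol\beta\}$. Let $q_I$ be the density on $\mathbb R^I$ of the mixture $\sum_{n\ge1}\frac1{n(n+1)}\mathrm N(0,n\mathbf I)$, and set

$$a(I,\boldsymbol\beta)=\frac{Q(I)}2\int_{V_{\boldsymbol\beta}}q_I.$$

These numbers sum to at most $1/2$.

Start with a finite set $G$ of weight vectors with $\mu(G)\ge3/4$. Whenever a slice $\{\mathbf b\in G:\mathbf b_I=\boldsymbol\beta\}$ is non-empty and has measure less than $a(I,\boldsymbol\beta)$, delete it from $G$. Each pair $(I,\boldsymbol\beta)$ causes at most one deletion, so the procedure ends with $\mu(G)\ge1/4$. Every non-empty slice now has measure at least $a(I,\boldsymbol\beta)$. Define

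$$f(\mathbf u)=\max_{\mathbf b\in G}\sum_ib_i|u_i|.\tag{15}$$

This is a norm, so $M_f(\emptyset)=0$. Let $\mathbf x$ have support $I\ne\emptyset$, and let $\boldsymbol\beta=\mathbf b_I$ for a vector $\mathbf b$ attaining the maximum at $\mathbf x$. Every vector in the same slice also attains it. Put

$$W=\{\mathbf u\in\mathbb R^{I^c}:(\boldsymbol\beta,b(\mathbf u))\in G\}.$$

Since $|u|\le b(u)$, the vector $(\boldsymbol\beta\circ\mathrm{sign}(\mathbf x_I),\mathbf u)$ lies in $\partial f(\mathbf x)$ for every $\mathbf u\in W$.

Talagrand's inequality [18] bounds the squared quadratic Wasserstein distance between $\gamma$ and any measure by twice the relative entropy of that measure with respect to $\gamma$. Applied to $\gamma$ conditioned on $W$, it gives $E\,\mathrm{dist}^2(\mathbf z_{I^c},W)\le2\log(1/\gamma(W))$. Hence

$$\delta_f(\mathbf x)\le K+D,\qquad D=\|\boldsymbol\beta\|^2+2\log\frac1{\gamma(W)}.\tag{16}$$

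The slice has measure $\gamma(V_{\boldsymbol\beta})\gamma(W)\ge a(I,\boldsymbol\beta)$. On $V_{\boldsymbol\beta}$ we have $\|\boldsymbol\beta\|^2-K\le\|\mathbf u\|^2\le\|\boldsymbol\beta\|^2$. Keep only the component $n=\lceil\|\boldsymbol\beta\|^2/K\rceil$ of $q_I$, and cancel $(2\pi)^{-K/2}\mathrm{vol}(V_{\boldsymbol\beta})$. This gives

$$e^{-(\|\boldsymbol\beta\|^2-K)/2}\,\gamma(W)\ge\frac{Q(I)\,n^{-K/2}e^{-K/2}}{2n(n+1)},$$

and therefore

$$D\le2\ell+5K+(K+4)\log n.\tag{17}$$

Since $n\le D/K+1$, we obtain $n\le2\ell/K+6+5\log n$, and so $n\le C(2+\ell/K)$. Substituting in (16) and (17) yields

$$\delta_f(\mathbf x)\le2\ell+\Lambda(K,\ell)+4\log(2+\ell)+CK.$$

The right side is at most $C(\ell+K)$, so (3) gives (8). ∎

### B. Proof of Theorem 2

*1) Reduction to a Compact Convex Set:* The closed convex set $\mathcal C=\{f\le f(0)+1\}$ has $0$ in its interior. Its polar $F$ is compact and convex, and contains $0$. The function $h(\mathbf x)=\max_{\mathbf v\in F}\langle\mathbf v,\mathbf x\rangle$ is the gauge of $\mathcal C$. Let $F[\mathbf x]$ be the set of maximizers.

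If $h(\mathbf x)>0$, then $\mathbf x/h(\mathbf x)$ lies on the boundary of $\mathcal C$, where $f=f(0)+1$. Thus

$$\mathcal N_f\big(\mathbf x/h(\mathbf x)\big)=\mathrm{cone}\,F[\mathbf x].\tag{18}$$

Let $\tau_i=\max_{\mathbf v\in F}|v_i|$, and relabel the indices so that $\tau_1\ge\dots\ge\tau_N$. All rules below use this ordering.

Let $I_0=\{i:\tau_i=0\}$. For $i\in I_0$, the set $\mathcal C$ contains the $i$-th coordinate axis. A finite convex function that is bounded above on a line is constant on every parallel line. Hence all normal vectors vanish on $I_0$, and

$$\delta_f(\mathbf x)\ge|I_0|\quad\text{for all }\mathbf x.\tag{19}$$

*2) Nested Faces:* For $\boldsymbol\xi\in\{0,\pm1\}^N$ with support $I$, let $F_0=F$, and let $F_i$ be the set of maximizers of $\xi_iv_i$ over $F_{i-1}$. Define

$$t_i^\pm=\max\Big\{0,\ \max_{\mathbf v\in F_{i-1}}\pm v_i\Big\}\in[0,\tau_i].$$

These numbers depend only on $\xi_1,\dots,\xi_{i-1}$. For $i\in I$, the coordinate $v_i$ takes a single value $v_i^*$ on $F_N$, and $t_i^{\xi_i}\le|v_i^*|\le\tau_i$. Thus $F_N$ lies in the box

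$$B=\prod_{i\in I}\{v_i^*\}\times\prod_{i\notin I}[-t_i^-,t_i^+].$$

Call $\boldsymbol\xi$ *admissible* if $I\ne\emptyset$ and $k=\min I$ satisfies $t_k^{\xi_k}=\tau_k>0$. In that case $|v_k^*|=\tau_k$.

We claim that for each $\epsilon>0$ there is $\mathbf g\in(0,\infty)^N$ such that, for every $\boldsymbol\xi$, the set $F[\boldsymbol\xi\circ\mathbf g]$ lies in the open $\epsilon$-neighborhood $U$ of $F_N$. We choose $g_N,g_{N-1},\dots,g_1$ in turn. The inductive hypothesis is that, for every $\boldsymbol\xi$, the maximizers of $L_i(\mathbf v)=\sum_{j>i}\xi_jg_jv_j$ over $F_i$ lie in $U$. This is trivial for $i=N$, and the step from $i$ to $i-1$ is trivial when $\xi_i=0$.

Otherwise, consider maximizers of $\xi_ig_iv_i+L_i(\mathbf v)$ over $F_{i-1}$ as $g_i\to\infty$. Their limit points lie in $F_i$. Each maximizer also satisfies $L_i(\mathbf v)\ge\max_{F_i}L_i$, because $\xi_iv_i$ is largest on $F_i$. Every limit point therefore maximizes $L_i$ over $F_i$, and so lies in $U$. By compactness, all maximizers lie in $U$ once $g_i$ is large. There are finitely many $\boldsymbol\xi$, so one $g_i$ serves them all. The case $i=0$ is the claim.

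For admissible $\boldsymbol\xi$ and $\epsilon<\tau_k$, we have $0\notin F[\boldsymbol\xi\circ\mathbf g]$, and hence $h(\boldsymbol\xi\circ\mathbf g)>0$. Let $\mathbf x^{\boldsymbol\xi}=\boldsymbol\xi\circ\mathbf g/h(\boldsymbol\xi\circ\mathbf g)$. Since $B$ is compact and omits $0$, the cones over its closed $\epsilon$-neighborhoods decrease to $\mathrm{cone}\,B$ as $\epsilon\to0$. By (18) and monotone convergence, we can fix $\epsilon$ and $\mathbf g$ so that every admissible $\boldsymbol\xi$ satisfies

$$\sqrt{E\,\mathrm{dist}^2(\mathbf z,\mathrm{cone}\,B)}\le\sqrt{\delta_f(\mathbf x^{\boldsymbol\xi})}+1.\tag{20}$$

*3) Choice of Scale:* Fix an admissible $\boldsymbol\xi$, and put

$$R=\sqrt{\delta_f(\mathbf x^{\boldsymbol\xi})}+11,\qquad \nu=\|\mathbf v_I^*\|\in\big[\tau_k,\tau_k\sqrt{|I|}\big].$$

For $\lambda>0$, let

$$S(\lambda)=E\,\mathrm{dist}^2(\mathbf z,\lambda B)=\sum_{i\in I}\big(1+\lambda^2(v_i^*)^2\big)+\sum_{i\notin I}\frac{\varphi(\lambda t_i^+)+\varphi(\lambda t_i^-)}2.\tag{21}$$

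The projection $\Pi(\mathbf z)$ of $\mathbf z$ onto $\mathrm{cone}\,B$ lies in $\lambda(\mathbf z)B$, where $\nu\lambda(\mathbf z)=\|\Pi(\mathbf z)_I\|$. Let $\lambda_0=E[\lambda(\mathbf z)]+2/\nu$. We show that

$$S(\lambda)\le R^2\quad\text{for all }\lambda\in[\lambda_0,\lambda_0+1/\nu].\tag{22}$$

The functions $\nu\lambda(\mathbf z)$, $\mathrm{dist}(\mathbf z,\mathrm{cone}\,B)$ and $\mathrm{dist}(\mathbf z,\lambda B)$ are 1-Lipschitz. By the Gaussian Poincaré inequality, each has variance at most $1$. By Chebyshev's inequality, there is a point $\mathbf z$ at which all three are within $2$ of their means.

At this point $0\le\nu(\lambda-\lambda(\mathbf z))\le5$. Replacing $\Pi(\mathbf z)_I$ by $\lambda\mathbf v_I^*$ moves $\Pi(\mathbf z)$ by at most $5$. The result lies in $\lambda B$, because the intervals of $B$ outside $I$ contain $0$. Hence $E\,\mathrm{dist}(\mathbf z,\lambda B)\le E\,\mathrm{dist}(\mathbf z,\mathrm{cone}\,B)+9$. The variance bound and (20) now give (22).

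The scale $\lambda_0$ depends on the whole of $\boldsymbol\xi$, so a causal rule cannot use it directly. We show that a nearby scale has a short description. From (21) and (22), $|I|\le R^2$ and $2\le\lambda_0\nu\le R$. Thus $1/R\le\lambda_0\tau_k\le R$, and (22) holds on $[\lambda_0,\lambda_0(1+1/R)]$.

Let $j$ be the last index with $\lambda_0\tau_j\ge1/R$. Then $j\ge k$, so $\lambda_0\tau_j\le R$. Each index $i>j$ contributes at least $\varphi(1/R)\ge1-2/R\ge1/2$ to $S(\lambda_0)$. Hence $r=N+1-j$ is at most $2R^2+1$. The interval $[\lambda_0\tau_j,\lambda_0\tau_j(1+1/R)]$ has length at least $R^{-2}$. It therefore contains a fraction $m/n$ with $n=\lceil R^2\rceil$ and $1\le m\le(R+1)n$.

For each triple $\theta=(r,m,n)$ of positive integers with $r\le N$ and $\tau_{N+1-r}>0$, define

$$\lambda_\theta=\frac{m}{n\,\tau_{N+1-r}},\qquad\pi_\theta=\frac1{8(rmn)^2}.$$

These masses sum to less than $3/4$. Give the remaining mass to an index $\theta=\infty$ with $\lambda_\infty=\infty$, using the convention $\infty\cdot0=0$. This family does not depend on $\boldsymbol\xi$. The triple found above has $rmn\le CR^7$. Using (3), every admissible $\boldsymbol\xi$ therefore has a $\theta$ with

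$$S(\lambda_\theta)+2\log\frac1{\pi_\theta}\le R^2+28\log R+C\le\Big(\sqrt{M_f(\mathbf x^{\boldsymbol\xi})}+C\Big)^2.\tag{23}$$

*4) Proof of Part (i):* Given $I$, build $\boldsymbol\xi$ in order. Set $\xi_i=0$ for $i\notin I$. For $i\in I$, set $\xi_i=1$ if $t_i^+\ge t_i^-$, and $\xi_i=-1$ otherwise. Then $t_i=\max\{t_i^+,t_i^-\}$ is a function of $s_1,\dots,s_{i-1}$, so $w_i^\theta=\lambda_\theta t_i$ is a causal rule for each $\theta$.

If $I\not\subseteq I_0$, then $\boldsymbol\xi$ is admissible, since $F_{k-1}=F$. Comparing (4) with (21) gives $J_{w^\theta}(I)\le S(\lambda_\theta)$, and (23) applies.

If $I\subseteq I_0$, then $t_i=\tau_i$ for all $i$. Hence $J_{w^\infty}(I)=|I_0|$, which is bounded by (19), while $\pi_\infty\ge1/4$.

Combining the rules by Proposition 1(iii) proves (9).

*5) Proof of Part (ii):* For a norm, $F$ is symmetric and $I_0$ is empty, so every $\boldsymbol\xi\ne0$ is admissible. Also, $M_f$ is invariant under positive scaling.

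Let $\boldsymbol\sigma$ be uniform on $\{\pm1\}^N$ and independent of $\mathcal I$, and set $\boldsymbol\xi=\boldsymbol\sigma\circ\mathbf s$. For fixed $\boldsymbol\sigma$, the weights $\lambda_\theta t_i^{\sigma_i}$ form causal rules. Combine them into a rule $w^{\boldsymbol\sigma}$ by Proposition 1(iii).

Given $\boldsymbol\xi\ne0$, the signs $\sigma_i$ with $i\notin\mathcal I$ remain uniform. The conditional mean cost of the rule with finite index $\theta$ is thus at most $S(\lambda_\theta)$. For $\boldsymbol\xi=0$, the rule $\theta=\infty$ has cost zero. By (23),

$$E[J_{w^{\boldsymbol\sigma}}(\mathcal I)]\le E\Big(\sqrt{M_f(\boldsymbol\sigma\circ\mathbf g\circ\mathbf s)}+C\Big)^2.$$

This inequality must hold conditionally on some value of $\boldsymbol\sigma$. Take $\boldsymbol\sigma\circ\mathbf g$ as the gains and apply Minkowski's inequality. ∎

## IV. Practical Decoders and Extremal Priors

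### A. Optimality of Weighted Basis Pursuit

The phase transition of Basis Pursuit at sparsity fraction $p$ is the Donoho–Tanner curve [19], which can be written [3] as

$$\psi(p)=\min_{t\ge0}\big\{p(1+t^2)+(1-p)\varphi(t)\big\}.$$

Let $t(p)$ be the minimizer. As $p\to0$, $t(p)\sim\sqrt{2\log(1/p)}$, so it scales as the square root of the LW-BP weight.

*Theorem 3:* Let the $s_i$ be independent with probabilities $p_i\in(0,1)$, and let $\Psi=\sum_i\psi(p_i)$. Then $f(\mathbf u)=\sum_it(p_i)|u_i|$ satisfies

$$\sqrt\Psi-C\le\sqrt{M^*}\le\sqrt{E[M_f(\mathcal I)]}\le\sqrt\Psi+C.\tag{24}$$

Moreover, for every norm $f'$ there are deterministic gains with $\sqrt{E[M_{f'}(\mathbf x)]}\ge\sqrt\Psi-C$.

*Proof:* With the constant weights $w_i=t(p_i)$, we have $\delta_f(\mathbf x)\le J_w(\mathcal I)$ and $E[J_w(\mathcal I)]=\Psi$. The upper bound follows from (3) and Minkowski's inequality.

For any causal rule, $w_i$ is independent of $s_i$, so index $i$ has mean cost at least $\psi(p_i)$. Theorem 2 then gives both lower bounds. ∎

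Thus no coupling of coordinates in $f$ improves on weighted Basis Pursuit by more than $O(\sqrt\Psi+1)$ measurements. The $p_i$ may all be distinct, and no asymptotic regime is assumed.

### B. Sharpness of the Second-Order Terms

*Proposition 2:* Let $K\to\infty$ through the integers.

(i) If $N=\lceil Ke^K\rceil$ and the $s_i$ are independent with $p_i=e^{-K}$, then $M^*=2H-3K\log K+O(K)$.

(ii) If the indices form $L=\lceil e^{K^2}\rceil$ disjoint blocks of size $K$ and $\mathcal I$ is a uniformly chosen block, then $M^*=2H+K\log K+O(K)$.

In both cases $H=K^2+O(K)$, $\Lambda(\overline K,H)=K\log K+O(K)$ and $\Delta(\overline K,H)=O(K)$. Hence both coefficients of $\Lambda$ in (13) are optimal.

*Proof:* For (i), the lower bound is (13). Take $t^2=2K-3\log K$. By (25) in the Appendix, $\varphi(t)\le2t^{-3}e^{-t^2/2}=O(e^{-K})$. Thus $\Psi\le2K^2-3K\log K+O(K)$, and Theorem 3 gives the upper bound.

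For (ii), the upper bound is (13). For the lower bound, fix a convex $f$ and define $F$ as in Section III-B. Let $\tau_j$ now be the largest Euclidean norm of block $j$ of a vector in $F$, and order the blocks so that $\tau_1\ge\dots\ge\tau_L$. Put $T=2K^2+K\log K$, and fix $k\le L-L/K$. We show that block $k$ is the support of a vector with $\sqrt{\delta_f}\ge\sqrt T-C$. If $\tau_k=0$, this follows from (19).

Otherwise, take a vector in $F$ whose block $k$ has norm $\tau_k$, and let $\mathbf x$ agree with it on that block and vanish elsewhere. By the Cauchy–Schwarz inequality, every element of $F[\mathbf x]$ agrees with $\mathbf x$ on block $k$. So every vector in $\mathrm{cone}\,F[\mathbf x]$ equals $u\mathbf x/\|\mathbf x\|$ on block $k$ for some $u\ge0$, and has norm at most $u$ on each later block.

Using $\Gamma(a)\le a^{a-1}$ for $a\ge1$, we have $\Pr(\chi_K^2\ge T)\ge(T/K)^{K/2-1}e^{-T/2}$. The number of later blocks on which $\mathbf z$ has norm at least $\sqrt T$ is therefore binomial with mean at least $2^{K/2-1}/K^2$. It exceeds $T$ with probability $1-o(1)$.

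Suppose that this occurs and that $\langle\mathbf z,\mathbf x\rangle\le0$. If $u\le\sqrt T-1$, the later blocks contribute at least $T$ to the squared distance from $\mathbf z$. If $u>\sqrt T-1$, block $k$ contributes at least $(\sqrt T-1)^2$. Thus $\mathrm{dist}(\mathbf z,\mathrm{cone}\,F[\mathbf x])\ge\sqrt T-1$ with probability at least $1/2-o(1)$. This distance has variance at most $1$, so its mean is at least $\sqrt T-3$ for large $K$.

Finally, perturb $\mathbf x$ so that its support is the whole block. By compactness, the maximizers stay in an arbitrarily small neighborhood of $F[\mathbf x]$. As in (20), the rescaled vector then has $\sqrt{\delta_f}\ge\sqrt T-4$. Averaging over $k$ and using (3) gives $M^*\ge(1-2/K)(\sqrt T-C)^2=T-O(K)$. ∎

### C. Numerical Values

Taking $t=1$ gives $\psi(1/7)<0.4149$, while $H_2(1/7)>0.4101$. By Theorem 3, independent entries with $p_i=1/7$ have $M^*<1.012H$ for large $N$. The leading constant in (14) is therefore within $1.2\%$ of optimal.

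Table I evaluates $\Psi$ for the four priors simulated in [1], where the LW-BP curves were aligned by dividing $M$ by $5+H$.

**TABLE I. Entropy and convex limit for the priors of [1]**

| Simulation | $H$ | $\Psi$ | $\Psi/(5+H)$ |
|---|---|---|---|
| 1 | 58.8 | 59.9 | 0.94 |
| 2 | 53.4 | 55.0 | 0.94 |
| 3 | 42.6 | 45.5 | 0.96 |
| 4 | 34.8 | 41.1 | 1.03 |

The last column is nearly constant, in agreement with that alignment. The table is only illustrative, since [1] uses different weights and measures partial recovery in noise.

## V. Conclusion

For noiseless Gaussian measurements and worst-case gains, convex decoders correspond to source codes for the support. The optimal rate is two measurements per nat when the entropy is large and dominates the sparsity. The second-order coefficient lies between $-3$ and $1$, and both endpoints occur. To leading order, the rate is never below one measurement per nat. For independent priors, weighted Basis Pursuit attains the convex limit up to $O(\sqrt{M^*}+1)$. We leave open which dependent priors admit efficiently computable optimal norms, and how the limit changes when the gains have bounded dynamic range.

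## Appendix

### A. Scalar Facts Used in Proposition 1

Let $m_0(t)=\Pr(|Z|>t)$ and $m_1(t)=E(|Z|-t)_+$. Then $\varphi'=-2m_1$ and $m_1'=-m_0$, and Gaussian integration by parts gives $\varphi=m_0-tm_1$. We also have

$$\varphi(t)=\sqrt{2/\pi}\;e^{-t^2/2}\int_0^\infty u^2e^{-tu-u^2/2}\,du.\tag{25}$$

*1) Concavity:* The derivative of $e^{-\varphi(t)/2}$ with respect to $e^{-t^2/2}$ is $-r(t)$, where $r(t)=t^{-1}m_1e^{(t^2-\varphi)/2}$. It suffices to show that $r$ decreases in $t$. We compute

$$(\log r)'=\Big(t-\frac{m_0}{m_1}\Big)+\Big(m_1-\frac1t\Big).$$

Both terms are negative, since $tm_1<m_0\le1$. Continuity extends the concavity to $t=0$ and $t=\infty$.

*2) Proof of (7):* Restricting the integral in (25) to $u\le1/(1+t)$ shows that $\varphi(t)$ is at least a constant multiple of $(1+t^2)^{-3/2}e^{-t^2/2}$. Since $\varphi\le1$, we have $1-e^{-\varphi/2}\ge\varphi/3$. This gives (7) for small enough $c$.

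*3) Proof of (6):* Put $q=e^{-1-t^2}$. We need $\varphi\ge-\log(1-q)$. Since $-\log(1-q)\le q/\sqrt{1-q}$, it suffices to show that

$$\log\varphi(t)+1+t^2\ge U(t):=-\tfrac12\log\big(1-e^{-1-t^2}\big).$$

By (25), $\log\varphi(t)+t^2/2$ is the logarithm of a Laplace transform, and so is convex. Its tangent at $t=1$ gives

$$\log\varphi(t)+1+t^2\ge Y(t):=a-\kappa(t-1)+\tfrac12(t-1)^2,$$

where $a=2+\log\varphi(1)$ and $\kappa=2m_1(1)/\varphi(1)-2$. From $m_0(1)=0.317310\ldots$ and $m_1(1)=0.166630\ldots$, we obtain $a\in(0.1073,0.1075)$ and $\kappa\in(0.2116,0.2118)$.

The function $U$ is decreasing. For $t\ge1$, we have $Y(t)\ge a-\kappa^2/2>0.084>U(1)$. On $[0,1]$ the function $Y$ is also decreasing, and

$$Y(1)>0.107>U(0.85),\qquad Y(0.85)>0.150>U(0.65),\qquad Y(0.65)>0.242>U(0).$$

These inequalities cover $[0.85,1]$, $[0.65,0.85]$ and $[0,0.65]$ respectively. ∎
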